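# Proving Hierarchical Speculative Decoding Lossless with Last-Token Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier in speculative decoding must leave the target distribution unchanged. Zhou et al. (2026) give this guarantee for Hierarchical Speculative Decoding (HSD), which scans a draft backward and then resamples one token. Their proof adds up the probability that reaches an output from different levels of the scan. We give a shorter proof by *last-token deletion*: removing the last draft token does not change the law of the generated text, and with no draft tokens HSD is ordinary sampling from the target. The argument uses one single-token calculation and never evaluates the probability of a path through the scan. It covers every draft length and output length, with no assumption on the supports of the two models.

## 1 Introduction

Large language models produce text one token at a time, so their latency is governed by the number of serial model calls. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces this number by letting a cheap model $q$ draft $\gamma$ tokens, which the target model $p$ checks in one call. The check is *lossless* if the resulting text still has law $p$.

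Checking a draft jointly can retain more tokens than checking them one by one (Hu and Huang, 2024; Sun et al., 2025). HSD does so with a backward scan, and the main theorem of Zhou et al. (2026, Theorem 6) is that this scan is lossless. The apparent difficulty is that one output can arise from many rejected suffixes and many stopping positions.

In this note, we avoid that accounting by comparing HSD with itself at two adjacent draft lengths. The first two tests at length $n+1$ have the same effect as the first test at length $n$, and all remaining tests are identical. The draft can therefore be shortened until it is empty.

**The note provides the following:**

- A self-contained proof of the full lossless theorem. It needs no formula for the probability that a prefix survives the scan, no sum over stopping positions, and no strengthened induction hypothesis.
- Short derivations of losslessness for repeated rounds and adaptive draft lengths, and of the expected number of accepted tokens.

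## 2 Related Work

Earlier correctness proofs for joint verification can be divided by the shape of the draft.

**Single Drafts.** *(1) Capping indices.* Zhou et al. (2026, Appendix C.2) cut an output at the record values of its likelihood ratio, assign a resampling mass to each record, and telescope the sum. In the January 2026 version, the formula for these masses (Lemma 7) is stated without proof. *(2) Survival probabilities.* As version 3 of that paper notes, HSD coincides with the Blockwise Verification of Sun et al. (2025). Sun et al. first determine the probability that each prefix is kept, and then derive the output law in a second argument. Zhao and Chen (2026) extend the guarantee to drafters with auxiliary randomness. Our proof uses neither resampling masses along a path nor survival probabilities.

**Multiple Drafts and Trees.** Lin et al. (2026) use one induction for acceptance probabilities and another for the output law. Traversal Verification (Weng et al., 2025) proves a statement about subtrees by induction on the number of descendants. It also interprets the local rule as rejection sampling against a scaled target. UniVer (Weng et al., 2026, Theorems 3 and 4) is the closest work. It expresses losslessness as a sum over draft trees and output prefixes, and deduces it from a local identity by induction on the number of parent nodes. For a token-level verifier, Hu et al. (2026) compare two trees that differ in one leaf.

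**Relation to This Note.** Equation (6) below is the one-child case of UniVer's local identity, and on a chain UniVer's induction also runs over the draft length. Changing one step at a time is the standard hybrid argument. We claim none of these ingredients as new. The simplification lies in using the identity to replace one piece of the sampler by another, which removes the sums over trees and outputs and leaves a base case with nothing to compute. Our comparison with the tree papers, whose theorems are more general, rests on their statements and proof outlines.

## 3 Revisiting Tokenwise Verification

Fix a finite vocabulary $\mathcal V$ and a context, which we suppress. For a string $x=x_{1:t}$, let $p(x)$ and $q(x)$ be its joint probabilities, equal to $1$ for the empty string $\varnothing$. Write $xy$ for $x$ followed by a token $y$, and $a_+=\max\{a,0\}$. An end-of-sequence token is treated as absorbing.

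Tokenwise verification can yield a token $y$ in two ways. The *accept term* is $\min\{p(y),q(y)\}$, and the *resampling term* is $(p(y)-q(y))_+$. They add up to $p(y)$ because

$$
\min\{a,b\}+(a-b)_+=a. \tag{1}
$$

Our proof for HSD applies (1) once, with $a$ scaled by a weight that we define next.

## 4 Theoretical Foundations of Last-Token Deletion

We recall the quantities that specify HSD. Throughout, $x=x_{1:t}$ is a prefix with $q(x)>0$, as every drafted prefix is, and $r(x)=p(x)/q(x)$.

**Definition 1. Capped Prefix Ratio.** Put $w(\varnothing)=1$, and for $t\ge1$ put

$$
r^*(x)=\frac{r(x)}{\max_{0\le i<t}r(x_{1:i})},\qquad w(x)=\min\{1,r^*(x)\}.
$$

This $r^*$ is that of Zhou et al. (2026, Definitions 4 and 5). Their index $m$ attains the maximum, and their factor $\min\{r(x_{1:m}),1\}$ equals $1$ because $r(\varnothing)=1$.

**Definition 2. Capped Branch Divergences.** Put

$$
\delta_x(y)=\bigl(r^*(xy)-1\bigr)q(y\mid x),\qquad
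D^+(x)=\sum_{y}\bigl(\delta_x(y)\bigr)_+,\qquad
D^-(x)=\sum_{y}\bigl(-\delta_x(y)\bigr)_+.
$$

These are their $D^*_{\mathrm{Branch}}(p,q\mid x)$ and $D^*_{\mathrm{Branch}}(q,p\mid x)$, divided by a factor $q(x)$ that cancels in the algorithm. If $q(y\mid x)=0$, the product $r^*(xy)q(y\mid x)$ is read with $q(y\mid x)$ cancelled.

**Lemma 1. Capping Scales the Target.** For every token $y$,

$$
r^*(xy)\,q(y\mid x)=w(x)\,p(y\mid x). \tag{2}
$$

Consequently, $D^-(x)-D^+(x)=1-w(x)$. (Proof in Appendix A.)

Within one branch, then, HSD compares $q(\cdot\mid x)$ with the scaled target $w(x)p(\cdot\mid x)$. This is the only property of capping that we use.

## 5 Losslessness of Hierarchical Speculative Decoding

### 5.1 The Algorithm

The acceptance and resampling probabilities are

$$
h(x)=\frac{D^+(x)}{D^-(x)},\qquad
P_{\mathrm{res}}(y\mid x)=\frac{(\delta_x(y))_+}{D^+(x)}. \tag{3}
$$

Set $h(x)=1$ if $D^-(x)=0$, and $P_{\mathrm{res}}(\cdot\mid x)=p(\cdot\mid x)$ if $D^+(x)=0$. Lemma 1 gives $D^+\le D^-$, with equality at $\varnothing$. Hence $0\le h\le1$ and $h(\varnothing)=1$.

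> **HSD with draft length $\gamma$** (Zhou et al., 2026, Algorithm 2). Every draw uses fresh randomness.
>
> 1. **Draft.** Sample $X_{1:\gamma}$ from $q$.
> 2. **Scan.** Accept $X_{1:\gamma}$ with probability $w(X_{1:\gamma})$. If this fails, try $t=\gamma-1,\dots,0$ in turn, accepting $X_{1:t}$ with probability $h(X_{1:t})$. Stop at the first accepted prefix and call its length $\tau$.
> 3. **Output.** Return $X_{1:\tau}$ and one more token. This is a bonus token from $p(\cdot\mid X_{1:\gamma})$ if $\tau=\gamma$, and a token from $P_{\mathrm{res}}(\cdot\mid X_{1:\tau})$ otherwise.

As in Zhou et al., later positions are filled by sampling from $p$. Call the completed sequence $Z$.

### 5.2 Lossless Recovery

**Theorem 1. Lossless Recovery.** For all models $p,q$, all $\gamma\ge0$, all $L\ge1$ and all $z\in\mathcal V^L$,

$$
\Pr(Z_{1:L}=z)=p(z).
$$

The case $L=\gamma$ is Theorem 6 of Zhou et al. (2026). Appendix B gives a numerical example and then the complete proof.

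To see the mechanism, fix the first $n$ draft tokens $x$. At draft length $n$, HSD keeps $x$ and appends $y$ with probability $w(x)p(y\mid x)$. At draft length $n+1$, the accept and resampling terms add up to the same number by (1). If $x$ is not kept, the extra draft token plays no further role.

### 5.3 Consequences

**Corollary 2. Repeated Rounds and Adaptive Drafts.** Theorem 1 remains true if later positions are filled by further rounds of HSD. It also remains true if the draft length is a bounded stopping time of the draft tokens.

**Corollary 3. Expected Number of Accepted Tokens.** For a fixed draft length $\gamma$ and $0\le t\le\gamma$, we have $\Pr(\tau\ge t\mid X_{1:t})=w(X_{1:t})$. Moreover,

$$
\mathbb E[\tau]_{\mathrm{HSD}}=\mathbb E[\tau]_{\mathrm{block}}
=\sum_{t=1}^{\gamma}\mathbb E\,w(X_{1:t})\ \ge\ \mathbb E[\tau]_{\mathrm{token}}.
$$

Both are proved in Appendix C. Corollary 3 recovers the survival formula of Sun et al. (2025, Lemma 3) and Theorem 7 of Zhou et al. in its revised form. The strict gain over Blockwise Verification asserted in their first version does not hold, and version 3 replaces it with equality.

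## 6 Conclusion

The law of the text generated by HSD does not depend on the draft length, and at length zero it is the target law. This proves the lossless theorem with the same scalar identity that justifies tokenwise verification.

## Appendix

### A Capping Scales the Target

*Proof of Lemma 1.* Let $M=\max_{0\le i\le t}r(x_{1:i})\ge1$. Then $w(x)=r(x)/M$. This is clear for $t=0$, and for $t\ge1$ it follows from $\min\{1,a/b\}=a/\max\{a,b\}$. Hence

$$
r^*(xy)\,q(y\mid x)=\frac{r(x)\,p(y\mid x)}{M}=w(x)\,p(y\mid x).
$$

Summing over $y$ gives $D^+(x)-D^-(x)=\sum_y\delta_x(y)=w(x)-1$. ∎

### B Losslessness by Last-Token Deletion

#### B.1 Illustrative Example

Let $\mathcal V=\{A,B\}$, with $p=(\tfrac12,\tfrac12)$ and $q=(\tfrac34,\tfrac14)$ in every context. Then $w(A)=\tfrac23$, $w(AA)=\tfrac49$, $w(AB)=1$, $D^-(A)=\tfrac5{12}$, $h(A)=\tfrac15$ and $P_{\mathrm{res}}(B\mid A)=1$. Given that the first draft token is $A$, the two draft lengths produce the same outcomes:

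| Outcome | $\gamma=2$ | $\gamma=1$ |
|---|---|---|
| Keep $A$, append $A$ | $\tfrac34\cdot\tfrac49=\tfrac13$ | $\tfrac23\cdot\tfrac12=\tfrac13$ |
| Keep $A$, append $B$ | $\tfrac14+\tfrac5{12}\cdot\tfrac15=\tfrac13$ | $\tfrac23\cdot\tfrac12=\tfrac13$ |
| Step back to $\varnothing$ | $\tfrac5{12}\cdot\tfrac45=\tfrac13$ | $1-\tfrac23=\tfrac13$ |

#### B.2 General Proof

*Proof of Theorem 1.* At draft length $0$, every token of $Z$ is sampled from $p$. It therefore suffices to show that draft lengths $n$ and $n+1$ give the same law of $Z$, for every $n\ge0$.

The first $n$ draft tokens have the same law in both runs, so condition on $X_{1:n}=x$. Let $E_y=\{\tau\ge n,\ Z_{n+1}=y\}$ be the event that $x$ is kept and followed by $y$. At length $n$, this means that $x$ passes the first test and $y$ is the bonus token, so $\Pr(E_y)=w(x)p(y\mid x)$. At length $n+1$, it happens in two disjoint ways.

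**Accept term.** By (2), the token $y$ is drafted and $xy$ is accepted with probability

$$
\min\{w(x)p(y\mid x),\ q(y\mid x)\}. \tag{4}
$$

**Resampling term.** Subtracting (4) from $q(y\mid x)$ and summing over $y$ shows that the first test fails with probability $D^-(x)$. So the probability that it fails, $x$ is accepted and $y$ is resampled is

$$
D^-(x)\,h(x)\,P_{\mathrm{res}}(y\mid x)=\bigl(w(x)p(y\mid x)-q(y\mid x)\bigr)_+, \tag{5}
$$

by (2) and (3). If $D^+(x)=0$, both sides are zero.

**Final distribution.** Adding (4) and (5) and applying (1), we find that in both runs

$$
\Pr(E_y)=w(x)\,p(y\mid x). \tag{6}
$$

On $E_y$, both runs output $xy$ and draw every later token from $p$, including the bonus token when $\tau=n+1$. If no $E_y$ occurs, then $\tau<n$, and both runs resume the scan at $x_{1:n-1}$. From there they are the same procedure, because $h(x_{1:t})$ and $P_{\mathrm{res}}(\cdot\mid x_{1:t})$ depend only on $x_{1:t}$. Each case thus has the same probability, and the same conditional law of $Z$, in both runs. ∎

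### C Proofs of the Consequences

#### C.1 Repeated Rounds and Adaptive Drafts

*Proof of Corollary 2.* Let the draft length be a bounded stopping time $N$. Compare the lengths $\min\{N,n+1\}$ and $\min\{N,n\}$ given $X_{1:n}$, which determines whether $N\le n$. If $N\le n$, the runs are identical. Otherwise they are the two runs of Appendix B.2. Descending from a bound on $N$ to $0$ shows that $Z$ has law $p$.

Now let $Z^{(k)}$ be produced by $k$ rounds followed by sampling from $p$. Condition on the first $k-1$ rounds and apply the one-round result in the context they produce. This shows that $Z^{(k)}$ has the law of $Z^{(k-1)}$, and hence of $Z^{(0)}\sim p$. Every round emits at least one token, so $Z^{(L)}_{1:L}$ consists of the first $L$ tokens of repeated HSD. ∎

#### C.2 Expected Number of Accepted Tokens

*Proof of Corollary 3.* For $t\le n$, the event $\{\tau\ge t\}$ has the same conditional probability in the two runs of Appendix B.2. Indeed, it contains every $E_y$, and outside these events the runs follow the same procedure. Given $X_{1:t}$, we may therefore reduce the draft length from $\gamma$ to $t$, where the probability is $w(X_{1:t})$ by definition. Taking expectations and summing over $t$ gives the formula for $\mathbb E[\tau]_{\mathrm{HSD}}$.

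Write $w_t=w(X_{1:t})$ and $\rho_t=p(X_t\mid X_{1:t-1})/q(X_t\mid X_{1:t-1})$. By (2),

$$
w_t=\min\{1,w_{t-1}\rho_t\}\ \ge\ w_{t-1}\min\{1,\rho_t\}.
$$

Hence $w_t\ge\prod_{i\le t}\min\{1,\rho_i\}$, which is the probability that tokenwise verification keeps $X_{1:t}$. This proves the inequality.

Finally, Blockwise Verification (Sun et al., 2025, Algorithm 2) uses the same recursion for $w_t$. It tests the full draft with probability $w_\gamma$ and each shorter prefix with probability $D^+/(D^++1-w_t)$, and keeps the longest prefix that passes. It then draws a bonus token from $p$ or resamples in proportion to $(w_tp-q)_+$. By Lemma 1 these are the rules of HSD, which proves the equality. ∎
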